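# Falsification rates and optimal bounds on future performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balduzzi bounded the risk of a predictor by counting falsified hypotheses in two ways, via empirical VC-entropy and via empirical Rademacher complexity. We show the two counts are the endpoints of a one-parameter family of *falsification rates*, and for each member we find the asymptotically smallest risk bound it supports. The bound holds at every sample size, for all losses in $[0,1]$, with the Chernoff tail of a single predictor. In particular, up to a confidence term, a predictor that fits perfectly has accuracy at least the effective information per data point. Similarly, empirical risk plus empirical Rademacher complexity can be treated as a test error. In both cases the exponent of the failure probability is exact.

## 1 Introduction

This note determines how much future accuracy is guaranteed by a given amount of falsification.

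Suppose a learner sees $l$ labeled points and picks a predictor from a repertoire $\mathcal F$. Balduzzi [1] showed that two classical bounds on its risk can be read as Popperian statements: the more labelings of the data that $\mathcal F$ rules out, the more a good fit can be trusted. The first bound counts the labelings that $\mathcal F$ cannot fit perfectly. The second averages how badly $\mathcal F$ fits them. What is the strongest conclusion that can be drawn from such counts?

We answer the question for a family of capacities $C_\eta\in[0,1]$, $0\le\eta\le1$, all computed from Balduzzi's min-risk. Here $C_1$ is the empirical VC-entropy per data point and $C_0$ is the empirical Rademacher complexity. Intermediate capacities can be much smaller than both, see Remark 14. Write $R$ for risk and $\hat R$ for empirical risk. Theorem 8 provides a function $U_\eta$ such that, whenever $U_\eta(q,v)<p<1$,
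$$\Pr\big[\exists f\in\mathcal F:\ \hat R(f)\le q,\ C_\eta\le v,\ R(f)\ge p\big]\le e^{-l\,\mathrm{kl}(U_\eta(q,v)\|p)}.$$
This is the Chernoff bound for one predictor with test error $U_\eta(q,v)$. Theorem 15 shows that $U_\eta$ cannot be lowered.

Theorem 8 implies both bounds in [1] and improves them as follows.

| | In [1] | Here |
|---|---|---|
| Capacity term, perfect fit | $2.04\sqrt{C_1}$ | $C_1$, or any $C_\eta$ |
| Capacity term, any fit, $C_1\le0.1$ | $2.04\sqrt{C_1}$ | at most $0.59\sqrt{C_1}$ |
| Probability that $R\le\hat R+C_0+t/\sqrt l$ fails | $2e^{-t^2/2}$ | $2(1+\sqrt{2\pi}\,t)e^{-2t^2}$ |

**Related work.** The bounds in [1] come from [4, 5] and reappear with the same constants in [2]. The constants in VC bounds were sharpened by Devroye [8], Catoni [7], Leboeuf, LeBlanc and Marchand [14], and recently by Iosevich, Vagharshakyan and Wyman [12]. However, these works count labelings of an enlarged or worst-case sample rather than the observed one. That a perfect fit removes the square root is classical [21]. Our contribution in that case is the constant one and the exact exponent.

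For Rademacher complexity, the closest results are those of Oneto et al. [16] and Pellegrina [17]. They control the uniform deviation and the empirical complexity separately, which costs an extra term of order $\sqrt{C_0\ln(1/\delta)/l}$. We control the two together, and the term disappears. Localized bounds [3] and optimal learners for VC classes [15] use further information about the repertoire or the algorithm, and are not comparable with ours.

The capacity $C_\eta$ is the normalized logarithm of a Shtarkov sum [20]. Grünwald and Mehta [9] discuss the kinship of such sums with Rademacher complexity, and bound risk using a Shtarkov integral that depends on the unknown distribution. Ours depends only on the data.

The proof borrows several ideas. Exchanging data points for random signs one at a time is the random playout of online learning [18]. Monotonicity in the sample has been used to obtain tail bounds in [6, 10]. For a single predictor our recursion gives the product bound of [19]. The differential inequality in §4.2 is a form of Herbst's argument, and the lower bound uses Shannon's random coding.

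## 2 Measurement

Data $\mathcal D=(x_1,\dots,x_l)$ is drawn i.i.d. from an unknown distribution $P$ on $\mathcal X$. As in [1], the repertoire $\mathcal F$ is finite. Its size plays no role in the bounds.

**Definition 1.** Each predictor $f\in\mathcal F$ has a measurable loss $L_f:\mathcal X\to[0,1]$. Its **risk** and **empirical risk** are
$$R(f)=\int L_f\,dP,\qquad \hat R(f)=\frac1l\sum_{i=1}^lL_f(x_i).$$
In the **binary case**, predictors take values $\pm1$ and $L_f(x)=\mathbb I[f(x)\ne\sigma^*(x)]$ for an unknown supervisor $\sigma^*$.

The binary case is the setting of [1]. Noisy labels are covered by letting $x$ stand for an input together with its label.

**Definition 2.** In the binary case, the **min-risk** sends a hypothesis $\sigma\in\{\pm1\}^l$ about the labels to $\min_{f\in\mathcal F}\frac1l\sum_i\mathbb I[f(x_i)\ne\sigma_i]$. The **effective information** of output $\epsilon$ is
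$$ei(\epsilon)=-\log_2\big(\text{fraction of hypotheses with min-risk }\epsilon\big).$$

This agrees with [1] when the $x_i$ are distinct. Labeling positions rather than points lets us allow repetitions.

## 3 Statistical learning theory

Below, $\mathbb E_\sigma$ averages over independent uniform signs, one per data point.

**Definition 3.** The empirical **Rademacher complexity** is
$$\mathrm{Rad}=\frac1l\,\mathbb E_\sigma\max_{f\in\mathcal F}\sum_{i=1}^l\sigma_i\big(1-2L_f(x_i)\big).$$
In the binary case, the empirical **VC-entropy** $\mathcal V$ is $\log_2$ of the number of labelings of $\mathcal D$ realized by $\mathcal F$, so that $\mathcal V=l-ei(0)$.

The bounds in [1] state, in the binary case, that each of the following holds for all $f\in\mathcal F$ with probability at least $1-\delta$:
$$R(f)\le\hat R(f)+\sqrt{6\ln2}\,\sqrt{1-\frac{ei(0)}l}+\sqrt{\frac{\ln(2/\delta)}l},\tag{1}$$
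$$R(f)\le\hat R(f)+\mathrm{Rad}+\sqrt{\frac{2\ln(2/\delta)}l}.\tag{2}$$

Let $\mathrm{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. We use three published results.

*Hoeffding's lemma* [11]. For $u\in[0,1]$ and $s\ge0$,
$$su+\ln\big(1-(1-e^{-s})u\big)\le s^2/8.\tag{3}$$

*The Mecke formula* [13, Theorem 4.1]. For a Poisson process $\Pi$ with finite intensity measure $\nu$, and measurable $G\ge0$,
$$\mathbb E\sum_{y\in\Pi}G(y,\Pi)=\int\mathbb E\,G(y,\Pi+y)\,\nu(dy).\tag{4}$$

*The Zubkov–Serov inequality* [22]. Let $\Phi$ be the standard normal distribution function. For $0<p<1$ and integer $1\le k\le np$,
$$\Pr[\mathrm{Bin}(n,p)\le k]\ge\Phi\big(-\sqrt{2n\,\mathrm{kl}(k/n\|p)}\big).$$
Taking $k=l$, $p=\alpha l/n$ and $n\to\infty$ gives, for $\alpha\ge1$,
$$\Pr[\mathrm{Poisson}(\alpha l)\le l]\ge\Phi\Big(-\sqrt{2l(\alpha-1-\ln\alpha)}\Big).\tag{5}$$

## 4 Falsification

This section introduces the falsification rates, proves the bound, specializes it to the two capacities above, and shows it is optimal.

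### 4.1 Falsification rates

**Definition 4.** For $\eta\in(0,1]$ let $b=\ln(1+\eta)$ and
$$Z_\eta(\mathcal D)=\mathbb E_\sigma\max_{f\in\mathcal F}\prod_{i=1}^l\Big(1+\eta\sigma_i\big(1-2L_f(x_i)\big)\Big),\qquad C_\eta=\frac{\ln Z_\eta(\mathcal D)}{l\,b}.$$
Set $C_0=\mathrm{Rad}$. We call $C_\eta$ the **capacity** and $1-C_\eta$ the **falsification rate**.

**Proposition 5 (capacity via effective information).**

(a) Adding a point to the data multiplies $Z_\eta$ by a factor in $[1,1+\eta]$. Hence $0\le C_\eta\le1$.

(b) As $\eta\to0$, $C_\eta\to C_0$ uniformly over samples of size $l$.

(c) In the binary case, with the convention $0^0=1$,
$$1-C_\eta=-\frac1l\log_{1+\eta}\sum_\epsilon2^{-ei(\epsilon)}\Big(\frac{1-\eta}{1+\eta}\Big)^{l\epsilon}.$$
In particular, $1-C_1=ei(0)/l$ and $C_1=\mathcal V/l$.

Proof: (a) The new factor lies in $[0,1+\eta]$, which gives the upper bound. It averages to $1$ over the new sign, so keeping the old maximizer gives the lower bound.

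(b) Expanding the product gives $Z_\eta=1+\eta l\,\mathrm{Rad}+O(\eta^2)$, with a constant depending only on $l$.

(c) Here $1-2L_f=f\sigma^*$, and $\sigma^*$ can be absorbed into the random signs. If $\sigma$ has min-risk $\epsilon$, the maximal product is $(1+\eta)^{l-l\epsilon}(1-\eta)^{l\epsilon}$. This happens with probability $2^{-ei(\epsilon)}$. ∎

Two simple repertoires constrain any risk bound. The first memorizes the data and is wrong elsewhere: it has empirical risk $0$, capacity $1$ and risk close to $1$. The second contains about $e^{l\,\mathrm{kl}(q\|p)}$ predictors that err independently at rate $p$, so that one of them has empirical risk $q$ by luck. We single out the affine bounds that survive both.

**Definition 6.** Let $\eta\in(0,1]$. A function $A(q,v)=a_0+a_1q+a_2v$ with $a_1,a_2>0$ is **$\eta$-admissible** if
$$A(0,1)\ge1\qquad\text{and}\qquad A\big(q,\mathrm{kl}(q\|p)/b\big)\ge p\quad\text{for all }0\le q\le p<1.$$
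For $\eta=0$, the only admissible function is $A(q,v)=q+v$. Define
$$U_\eta(q,v)=\min\Big\{1,\ \inf_{A\ \eta\text{-admissible}}A(q,v)\Big\}.$$

**Proposition 7 (admissible bounds).** Let $\eta>0$ and write $A(q,v)=(\lambda q+bv+\kappa)/c$ with $c,\lambda>0$. Put $\rho=1-e^{-\lambda}$. Then $A$ is $\eta$-admissible if and only if
$$c-\kappa\le b\qquad\text{and}\qquad cu+\ln(1-\rho u)\le\kappa\quad\text{for all }u\in[0,1].\tag{6}$$
In that case $\kappa\ge0$. The following functions are $\eta$-admissible:
$$A(q,v)=\frac{-\ln(1-b)}{b}\,q+v,\tag{7}$$
$$A(q,v)=q+\frac{bv}\lambda+\frac\lambda8,\qquad\text{provided }\lambda-\frac{\lambda^2}8\le b.\tag{8}$$
Moreover, $U_\eta(0,v)=v$ for $v\in[0,1]$.

Proof: The condition $A(0,1)\ge1$ is $c-\kappa\le b$. The minimum of $\lambda q+\mathrm{kl}(q\|p)$ over $q$ is $-\ln(1-\rho p)$, attained at $q=pe^{-\lambda}/(1-\rho p)\le p$. This gives (6), with $u=1$ following by continuity. Taking $u=0$ gives $\kappa\ge0$.

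For (7), take $c=\rho=b$ and $\kappa=0$. For (8), take $c=\lambda$ and $\kappa=\lambda^2/8$ and apply (3). Finally, (7) gives $U_\eta(0,v)\le v$, while every admissible $A$ satisfies $A(0,v)=(1-v)A(0,0)+vA(0,1)\ge v$. ∎

### 4.2 Future performance

*An affine bound that survives the two simple repertoires holds for every repertoire:*

**Theorem 8 (falsification bound).** Let $\eta\in[0,1]$ and $l\ge1$.

(i) If $q,v\in[0,1]$ and $U_\eta(q,v)<p<1$, then
$$\Pr\big[\exists f\in\mathcal F:\ \hat R(f)\le q,\ C_\eta\le v,\ R(f)\ge p\big]\le\exp\big(-l\,\mathrm{kl}(U_\eta(q,v)\|p)\big).$$

(ii) If $A$ is $\eta$-admissible and $t>0$, then
$$\Pr\Big[\exists f\in\mathcal F:\ R(f)\ge A\big(\hat R(f),C_\eta\big)+\frac t{\sqrt l}\Big]\le\Delta(t):=2\big(1+\sqrt{2\pi}\,t\big)e^{-2t^2}.$$

We prepare the proof with a lemma. Fix $\eta>0$ and an admissible $A$, written as in Proposition 7.

We may assume $\rho\le b$, and hence $\rho\le\eta$. Indeed, if $\rho>b$, lower $\lambda$ until $\rho=b$. This can only decrease $A$, and (6) still holds because $cu+\ln(1-bu)\le(c-b)u\le\kappa$.

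For a sample $S$ of any size, with points counted with multiplicity, put
$$K_f(S)=\frac1c\Big(\lambda\sum_{x\in S}L_f(x)+\ln Z_\eta(S)+\kappa|S|\Big).$$
Then $K_f(\mathcal D)=l\,A(\hat R(f),C_\eta)$. By Proposition 5(a), $K_f$ does not decrease when points are added, and $0\le K_f(S)\le A(1,1)|S|$.

Fix a nonempty $\mathcal G\subset\mathcal F$. Given samples $S,T$, a number $r\ge0$, and signs $\sigma$ indexed by $S$, define
$$w_\sigma(f)=\exp\Big(cr\,R(f)-\lambda\sum_{x\in T}L_f(x)\Big)\prod_{x\in S}\Big(1+\eta\sigma_x\big(1-2L_f(x)\big)\Big),$$
$$W(S,T,r)=\mathbb E_\sigma\max_{f\in\mathcal G}w_\sigma(f)>0,\qquad\Psi(S,T,r)=\frac{\ln W(S,T,r)+\kappa|S|}c.$$
Directly from the definitions,
$$\Psi(S,\emptyset,0)-\Psi(\emptyset,S,r)\le\min_{f\in\mathcal G}\big(K_f(S)-rR(f)\big).\tag{9}$$

Let $g_\sigma$ maximize $w_\sigma$ over $\mathcal G$. Break ties in favor of larger risk, and then by a fixed order. Define
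$$\beta_{S,T,r}(x)=\frac{\mathbb E_\sigma\big[w_\sigma(g_\sigma)L_{g_\sigma}(x)\big]}{W(S,T,r)}.$$
This is a convex combination of losses of predictors in $\mathcal G$. Write $P\beta=\int\beta\,dP$. The function $\Psi$ is Lipschitz in $r$, and by the tie-breaking rule its right derivative is $P\beta_{S,T,r}$.

**Lemma 9 (moving one point).** For every $x\in\mathcal X$,
$$\Psi(S+x,T,r)-\Psi(S,T+x,r)\ge\beta_{S,T,r}(x).$$

Proof: Write $W=W(S,T,r)$ and $\beta=\beta_{S,T,r}(x)$. Define $z$ and $u$ by
$$W(S+x,T,r)=(1+\eta z)W,\qquad W(S,T+x,r)=(1-\rho u)W.$$
As in Proposition 5(a), $z\ge0$. Also $u\in[0,1]$, since $1-\rho\le e^{-\lambda L_f(x)}\le1$.

We first show that $z+u\ge\beta$. Fix the signs $\sigma$ on $S$, let $g=g_\sigma$, and let $f$ maximize $w_\sigma(f)e^{-\lambda L_f(x)}$ over $\mathcal G$. Put
$$w=w_\sigma(g),\qquad w'=w_\sigma(f)\le w,\qquad y=L_g(x),\qquad y'=L_f(x).$$
By convexity of the exponential, the contribution of $\sigma$ to $W(S,T+x,r)$ is
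$$w^-=w'e^{-\lambda y'}\le w'(1-\rho y').$$
Let $w^+$ be its contribution to $W(S+x,T,r)$, averaged over the new sign. Choosing $g$ when the new sign is $-1$, and $f$ when it is $+1$, gives
$$w^+\ge\frac{w(1-\eta+2\eta y)+w'(1+\eta-2\eta y')}2=w-\frac{1+\eta}2(w-w')+\eta(wy-w'y').$$
Therefore
$$\frac{w^+-w}\eta+\frac{w-w^-}\rho\ge wy+\Big(\frac1\rho-\frac{1+\eta}{2\eta}\Big)(w-w')\ge wy,$$
where the last step uses $\rho\le\eta\le1$. Averaging over $\sigma$ and dividing by $W$ gives $z+u\ge\beta$.

Now let $z'=\min\{z,1-u\}$. Since $\beta\le1$, we still have $z'+u\ge\beta$. It therefore suffices to prove
$$\ln(1+\eta z')-\ln(1-\rho u)+\kappa-c(z'+u)\ge0.$$
The left side is concave in $z'\in[0,1-u]$, so we check the endpoints. At $z'=0$ the inequality is (6). At $z'=1-u$ it reads
$$\ln\frac{1+\eta(1-u)}{1-\rho u}\ge c-\kappa.$$
A ratio of positive affine functions is monotone, so it is enough to check $u=0$ and $u=1$. These cases are $b\ge c-\kappa$ and $-\ln(1-\rho)\ge c-\kappa$, both contained in (6). ∎

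**Proof of Theorem 8(i) for $\eta>0$:** Let $\mathcal G=\{f:R(f)\ge p\}$, which we may assume is nonempty. Choose $A$ with $A(q,v)<p$ and put $k=l\,A(q,v)$. For an i.i.d. sample $\mathcal D_n$ of size $n$, let
$$\pi_n=\Pr\Big[\min_{f\in\mathcal G}K_f(\mathcal D_n)\le k\Big].$$
The probability in (i) is at most $\pi_l$.

Let $\beta_i=\beta_{S,T,0}$ with $S=(x_1,\dots,x_{i-1})$ and $T=(x_{i+1},\dots,x_n)$. Summing Lemma 9 over $i$ and using (9) gives
$$\sum_{i=1}^n\beta_i(x_i)\le\min_{f\in\mathcal G}K_f(\mathcal D_n).$$
Write $\mathcal D_n^{-i}$ for the sample without $x_i$. Since deleting a point does not increase $K_f$,
$$(n-k)\,\mathbb I\Big[\min_{\mathcal G}K_f(\mathcal D_n)\le k\Big]\le\sum_{i=1}^n\big(1-\beta_i(x_i)\big)\,\mathbb I\Big[\min_{\mathcal G}K_f(\mathcal D_n^{-i})\le k\Big].$$
The function $\beta_i$ is determined by $\mathcal D_n^{-i}$, and $P\beta_i\ge p$. Taking expectations gives
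$$(n-k)\,\pi_n\le n(1-p)\,\pi_{n-1}.$$

Apply this for all integers $n$ with $k/p<n\le l$. The function $\varphi(s)=\ln\frac{1-k/s}{1-p}$ is nonnegative and nondecreasing for $s>k/p$, and is the derivative of $s\,\mathrm{kl}(k/s\|p)$. Hence
$$-\ln\pi_l\ge\sum_{k/p<n\le l}\varphi(n)\ge\int_{k/p}^l\varphi(s)\,ds=l\,\mathrm{kl}\big(A(q,v)\|p\big).$$
Finally, let $A(q,v)$ decrease to $U_\eta(q,v)$. ∎

**Proof of Theorem 8(ii) for $\eta>0$:** Take $\mathcal G=\mathcal F$. Let $\Pi_m$ be an i.i.d. sample whose size is Poisson with mean $m$.

*Step 1.* Let $h\ge0$ be a bounded function of the unordered sample that does not increase when points are added. We claim that
$$\mathbb E\Big[h(\Pi_m)\max_f\big(mR(f)-K_f(\Pi_m)\big)\Big]\le\mathbb E\big[h(\Pi_m)(m-|\Pi_m|)\big].\tag{10}$$

Give each point an independent uniform time in $[0,1]$. The result is a Poisson process with intensity $m\,P(dx)\,d\tau$. Let $S_\tau$ and $T_\tau$ be the points with times strictly before and strictly after $\tau$, and put $\beta_\tau=\beta_{S_\tau,T_\tau,m(1-\tau)}$.

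The path $\tau\mapsto\Psi(S_\tau,T_\tau,m(1-\tau))$ runs from $\Psi(\emptyset,\Pi_m,m)$ to $\Psi(\Pi_m,\emptyset,0)$. Between points it is Lipschitz, with derivative $-mP\beta_\tau$ almost everywhere. Across a point $(x,\tau)$ it increases by at least $\beta_\tau(x)$, by Lemma 9. So (9) gives
$$\begin{aligned}\max_f\big(mR(f)-K_f(\Pi_m)\big)&\le m\int_0^1P\beta_\tau\,d\tau-\sum_{(x,\tau)}\beta_\tau(x)\\&=m-|\Pi_m|+\sum_{(x,\tau)}\big(1-\beta_\tau(x)\big)-m\int_0^1(1-P\beta_\tau)\,d\tau.\end{aligned}$$
Inserting a point at time $\tau$ does not change $\beta_\tau$. By (4) and the monotonicity of $h$,
$$\begin{aligned}\mathbb E\Big[h(\Pi_m)\sum_{(x,\tau)}\big(1-\beta_\tau(x)\big)\Big]&=m\int_0^1\!\!\int\mathbb E\big[h(\Pi_m+x)(1-\beta_\tau(x))\big]P(dx)\,d\tau\\&\le m\,\mathbb E\Big[h(\Pi_m)\int_0^1(1-P\beta_\tau)\,d\tau\Big].\end{aligned}$$
The last two displays imply (10).

*Step 2.* Fix $m_0>0$. For $m\ge m_0$ put
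$$h_m(S)=\max_f\exp\Big((m-m_0)R(f)-K_f(S)\ln\frac m{m_0}\Big),$$
$$H(m)=\mathbb E\,h_m(\Pi_m)=\sum_{n\ge0}\frac{e^{-m}m^n}{n!}\,\mathbb E\,h_m(\mathcal D_n).$$
Each $h_m$ satisfies the conditions of Step 1. Its right derivative in $m$ is at most $h_m\max_f(R(f)-K_f/m)$.

Since $h_m\le e^{m-m_0}$ and $K_f$ grows at most linearly, $H$ is continuous and can be differentiated from the right term by term. By (10),
$$m\,H'_+(m)\le\mathbb E\Big[h_m(\Pi_m)\Big(|\Pi_m|-m+\max_f\big(mR(f)-K_f(\Pi_m)\big)\Big)\Big]\le0.$$
Thus $H(m)\le H(m_0)=1$.

*Step 3.* Choose
$$s=\frac{4t}{\sqrt l},\qquad\alpha=\frac s{1-e^{-s}},\qquad m=\alpha l,\qquad m_0=me^{-s}.$$
Then $h_m=\max_fe^{s(lR(f)-K_f)}$, so $h_m(\mathcal D)\ge e^{4t^2}$ on the event in (ii). By monotonicity, $\mathbb E\,h_m(\mathcal D_n)\ge\mathbb E\,h_m(\mathcal D)$ for $n\le l$. Step 2 therefore gives
$$\Pr[\mathrm{Poisson}(\alpha l)\le l]\cdot\mathbb E\,h_m(\mathcal D)\le1.$$

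Since $1\le\alpha\le1+s$, we may take $u=(\alpha-1)/s$ in (3), which gives $\alpha-1-\ln\alpha\le s^2/8$. By (5), the Poisson probability is at least $\Phi(-2t)$. Markov's inequality now bounds the probability in (ii) by $e^{-4t^2}/\Phi(-2t)$.

The mean excess $\Phi'(z)/\Phi(-z)-z$ of a standard normal is nonincreasing, by log-concavity, and equals $\sqrt{2/\pi}$ at $z=0$. Hence $\Phi(-z)\ge e^{-z^2/2}/(2+\sqrt{2\pi}z)$ for $z\ge0$. Taking $z=2t$ completes the proof. ∎

**Proof of Theorem 8 for $\eta=0$:** Let $\eta\to0$ using (7). The coefficient of $q$ tends to $1$, and $C_\eta\to C_0$ uniformly by Proposition 5(b). Both statements follow by continuity of $\mathrm{kl}(\cdot\|p)$ and $\Delta$. ∎

The levels $q$ and $v$ can be read off the data at a logarithmic cost:

**Corollary 10 (data-dependent form).** Fix $\eta\in[0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
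$$R(f)\le U_\eta\Big(\frac jl,\frac kl\Big)+\sqrt{\frac{\ln(1/\delta)+2\ln\big((j+2)(k+2)\big)}{2l}},$$
where $j=\lceil l\hat R(f)\rceil$ and $k=\lceil lC_\eta\rceil$.

Proof: Apply Theorem 8(i) to each pair $(j,k)$, using Pinsker's inequality $\mathrm{kl}(u\|p)\ge2(p-u)^2$. The pair fails with probability at most $\delta/((j+2)^2(k+2)^2)$, and these sum to less than $\delta$. ∎

### 4.3 Empirical VC entropy

**Corollary 11 (accuracy via effective information).** In the binary case, with probability at least $1-\Delta(t)$, every $f\in\mathcal F$ satisfies
$$1-R(f)\ge\frac{ei(0)}l-1.71\,\hat R(f)-\frac t{\sqrt l}.$$
For $0\le v<p<1$,
$$\Pr\big[\exists f:\ \hat R(f)=0,\ \mathcal V\le vl,\ R(f)\ge p\big]\le e^{-l\,\mathrm{kl}(v\|p)}.$$
Finally, $U_1(q,v)\le q+\sqrt{(v\ln2)/2}$ for $v\le0.1$.

Proof: The first claim is Theorem 8(ii) with (7), since $-\ln(1-\ln2)/\ln2<1.71$. The second is Theorem 8(i) with $U_1(0,v)=v$. For the third, use (8) with $\lambda=\sqrt{8v\ln2}\le\frac34$, letting $\lambda\to0$ if $v=0$. Every $\lambda\le\frac34$ satisfies $\lambda-\lambda^2/8\le\ln2$. ∎

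We read the result as follows. A scientist whose theory fits her data perfectly, and rules out all but a fraction $2^{-0.9l}$ of its labelings, is entitled to expect 90% accuracy. Bound (1) promises her about 35%.

**Remark 12.** Theorem 8 implies (1) for all $l$ and $\delta\in(0,1)$. First note that
$$\Delta(t)\le2e^{-t^2}\qquad\text{for }t\ge\sqrt{2\ln2},\tag{11}$$
because the convex function $e^{t^2}-1-\sqrt{2\pi}\,t$ vanishes at $0$ and is positive at $\sqrt{2\ln2}$.

Put $s=\sqrt{\ln(2/\delta)}>0.83$ and split the failure of (1) according to $k=\lceil\mathcal V\rceil$. If $k=0$, all predictors have the same empirical risk. Hoeffding's inequality for the riskiest one bounds this case by $e^{-2s^2}\le\delta/4$.

If $k\ge1$ then $\mathcal V\ge2k/3$, so the capacity term in (1) is at least $1.66\sqrt{k/l}$. On the other hand, (8) with $\lambda=\frac34\sqrt{k/l}$ gives $A(q,k/l)\le q+1.02\sqrt{k/l}$. Theorem 8(ii) with $t=s+0.64\sqrt k$, together with (11), bounds this case by $\delta e^{-1.06-0.409k}$. These bounds sum over $k\ge1$ to less than $0.69\,\delta$.

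### 4.4 Empirical Rademacher complexity

*Estimating Rademacher complexity from the training data costs nothing in the exponent:*

**Corollary 13 (Rademacher bound with a single-predictor tail).** For all losses in $[0,1]$, with probability at least $1-\Delta(t)$, every $f\in\mathcal F$ satisfies
$$R(f)\le\hat R(f)+\mathrm{Rad}+\frac t{\sqrt l}.$$
For $q,v\ge0$ with $q+v<p<1$,
$$\Pr\big[\exists f:\ \hat R(f)\le q,\ \mathrm{Rad}\le v,\ R(f)\ge p\big]\le e^{-l\,\mathrm{kl}(q+v\|p)}.$$

Proof: Take $\eta=0$ in Theorem 8. ∎

By (11), this implies (2) for every $\delta\in(0,1)$. As $\delta\to0$ it halves the confidence term. The constant $2$ in the exponent of $\Delta$ cannot be increased, by the central limit theorem for a single binary predictor of risk $\frac12$.

**Remark 14.** An intermediate capacity can beat both endpoints. Let $P$ be uniform on $l^3$ points, so that the data points are distinct with probability at least $1-1/l$. Let $\mathcal F$ consist of the binary predictors that differ from a constant in at most one point. On distinct data,
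$$C_1\ge\frac{\log_2l}l,\qquad C_0\ge\frac1l\,\mathbb E_\sigma\Big|\sum_i\sigma_i\Big|=\Omega(l^{-1/2}).$$
For $\eta=\frac12$, changing one prediction multiplies the product in Definition 4 by at most $3$. Each of the two constant predictors has a product of mean $1$. Thus $Z_{1/2}\le6$ and $C_{1/2}<5/l$. For a perfect fit, Theorem 8(i) gives risk $O(\ln(2/\delta)/l)$, which neither endpoint certifies.

### 4.5 Optimality

The bounds are attained within the setting of [1]: finite $\mathcal X$, binary predictors and a deterministic supervisor.

**Theorem 15 (the falsification bound is optimal).** Let $\eta,q,v\in[0,1]$.

(i) For every $\xi>0$ there is a sequence of such problems, indexed by large $l$, in which every predictor has risk at least $U_\eta(q,v)-\xi$, and yet
$$\Pr\Big[\min_f\hat R(f)\le q+\xi,\ C_\eta\le v+\xi\Big]\to1.$$

(ii) If $q+v<p<1$, there is a sequence in which every predictor has risk at least $p$, and yet
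$$\Pr\Big[\min_f\hat R(f)\le q,\ C_\eta\le v\Big]\ge e^{-l\,\mathrm{kl}(q+v\|p)-O(\ln l)}.$$

In particular, the exponent in Theorem 8(i) is exact when $\eta=0$, and for every $\eta$ when $q=0$.

Proof: We combine the two simple repertoires. Given $\mu,p_0\in[0,1]$ and an integer $M\ge1$, let $\mathcal X=\mathcal X_0\sqcup\mathcal X_1$ and $\sigma^*\equiv1$. The set $\mathcal X_0=\{0,1\}^M$ has mass $1-\mu$ and independent Bernoulli$(p_0)$ coordinates. The set $\mathcal X_1$ has mass $\mu$, spread uniformly over $l^2$ points.

For each $j\le M$ and each $T\subset\mathcal X_1$ with $|T|\le l$, include the predictor that errs on $x\in\mathcal X_0$ exactly when its $j$th coordinate is $1$, and on $x\in\mathcal X_1$ exactly when $x\notin T$. Every predictor has risk at least $\mu+(1-\mu)p_0-1/l$.

Suppose $n_1$ data points fall in $\mathcal X_1$ and $n_0=l-n_1$ in $\mathcal X_0$. The points in $\mathcal X_1$ can be fitted perfectly. So, given $n_0$, the quantity $l\min_f\hat R(f)$ is the minimum of $M$ independent $\mathrm{Bin}(n_0,p_0)$ variables.

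Bound each factor of $Z_\eta$ coming from $\mathcal X_1$ by $1+\eta$, and the maximum over $j$ by a sum. This gives
$$C_\eta\le\frac{n_1}l+\frac{\ln M}{lb}.\tag{12}$$
When $M=1$, letting $\eta\to0$ also gives $C_0\le n_1/l$.

(i) For $\eta=0$, take $M=1$, $\mu=v$ and $(1-\mu)p_0=\min\{q,1-v\}$, and apply the law of large numbers.

For $\eta>0$, put $U=U_\eta(q,v)$. Consider the triples
$$(0,1,1)\qquad\text{and}\qquad\big(q',\mathrm{kl}(q'\|p')/b,\,p'\big),\quad0\le q'\le p'<1.$$
Include also all triples obtained from these by increasing the first two coordinates or decreasing the third. Let $\mathcal K$ be the closed convex hull.

We claim $(q,v,U)\in\mathcal K$. Otherwise some affine function $a_0+a_1q'+a_2v'-a_3p'$ is nonnegative on $\mathcal K$ and negative at $(q,v,U)$. The unbounded directions of $\mathcal K$ force $a_1,a_2,a_3\ge0$, and $(0,0,0)\in\mathcal K$ forces $a_0\ge0$. Hence $a_3>0$, and we may take $a_3=1$. Increasing $a_1$ and $a_2$ slightly gives an admissible $A$ with $A(q,v)<U$, a contradiction.

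By the claim and the joint convexity of $\mathrm{kl}$, there are $\mu\in[0,1]$ and $0\le q_0\le p_0<1$ with
$$(1-\mu)q_0\le q+\frac\xi2,\qquad\mu+(1-\mu)\frac{\mathrm{kl}(q_0\|p_0)}b\le v+\frac\xi2,\qquad\mu+(1-\mu)p_0\ge U-\frac\xi2.$$
Take $M=\big\lceil\exp\big(l(1-\mu)\mathrm{kl}(q_0\|p_0)+lb\xi/4\big)\big\rceil$. For large $l$, all risks are at least $U-\xi$. Since $n_1/l\to\mu$ in probability, (12) gives $C_\eta\le v+\xi$ with probability tending to one.

By Stirling's formula, each of the $M$ binomial variables is at most $q_0n_0$ with probability at least $e^{-n_0\mathrm{kl}(q_0\|p_0)-o(l)}$. When $n_0/l$ is close enough to $1-\mu$, this probability times $M$ tends to infinity. By independence, $\min_f\hat R(f)\le q+\xi$ with probability tending to one.

(ii) Take $M=1$, $p'=p+1/l$ and $u=q+v$. If $u=0$, take $\mu=0$ and $p_0=p'$; the probability is then $(1-p')^l$.

Otherwise take $\mu=p'v/u$ and $(1-\mu)p_0=p'q/u$. All risks are at least $p$. The numbers of points in $\mathcal X_1$, of errors in $\mathcal X_0$, and of remaining points are multinomial with probabilities $(p'v/u,\ p'q/u,\ 1-p')$. By Stirling's formula, the first two counts equal $\lfloor vl\rfloor$ and $\lfloor ql\rfloor$ with probability $e^{-l\,\mathrm{kl}(u\|p)-O(\ln l)}$. On that event $\min_f\hat R(f)\le q$ and $C_\eta\le v$. ∎

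## 5 Discussion

A repertoire can fit data misleadingly well by memorizing it or by making many independent guesses. Theorems 8 and 15 show that, at a given falsification rate, mixtures of these two are asymptotically the worst case. For a perfect fit, memorization alone is the worst case. This is why Balduzzi's effective information, taken in bits per data point, converts into future accuracy with constant one.

Three questions remain. When $\eta$, $q$ and $v$ are all positive, we have shown that the threshold $U_\eta(q,v)$ is exact, but we have not determined the exact exponent beyond it. We do not know whether the factor $2(1+\sqrt{2\pi}\,t)$ in Theorem 8(ii) can be removed. Finally, optimality holds for each $\eta$ separately, and a bound that combines several falsification rates might do better than the best single one.

## References

1. D. Balduzzi. Falsification and future performance. arXiv:1111.5648, 2011.
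2. D. Balduzzi. Falsifiable ⟹ Learnable. arXiv:1408.6618, 2014.
3. P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Ann. Statist.* 33, 2005.
4. S. Boucheron, G. Lugosi, P. Massart. A sharp concentration inequality with applications. *Random Structures Algorithms* 16, 2000.
5. O. Bousquet, S. Boucheron, G. Lugosi. Introduction to statistical learning theory. In *Advanced Lectures on Machine Learning*, Springer, 2004.
6. M. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19, 2008.
7. O. Catoni. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.
8. L. Devroye. Bounds for the uniform deviation of empirical measures. *J. Multivariate Anal.* 12, 1982.
9. P. Grünwald, N. Mehta. A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. arXiv:1710.07732, 2017.
10. S. Hanneke. Refined error bounds for several learning algorithms. *J. Mach. Learn. Res.* 17, 2016.
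11. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
12. A. Iosevich, A. Vagharshakyan, E. Wyman. A refinement of Vapnik–Chervonenkis' theorem. arXiv:2601.16411, 2026.
13. G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.
14. J.-S. Leboeuf, F. LeBlanc, M. Marchand. Improving generalization bounds for VC classes using the hypergeometric tail inversion. arXiv:2111.00062, 2021.
15. M. E. Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
16. L. Oneto, A. Ghio, D. Anguita, S. Ridella. An improved analysis of the Rademacher data-dependent bound using its self bounding property. *Neural Networks* 44, 2013.
17. L. Pellegrina. Sharper convergence bounds of Monte Carlo Rademacher averages through self-bounding functions. arXiv:2010.12103, 2020.
18. A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. *NIPS*, 2012.
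19. J. Schmidt, A. Siegel, A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* 8, 1995.
20. Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.* 23, 1987.
21. V. Vapnik. *Statistical Learning Theory.* Wiley, 1998.
22. A. Zubkov, A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* 57, 2013.
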